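# ROBUST FITTING OF LOG-LINEAR MODELS: A DICHOTOMY

Claude

*Autonomous unpublished manuscript*

We determine which hierarchical log-linear models for contingency tables can be fitted robustly. The generating class is fixed, the numbers of levels are arbitrary, a fit must lie in the model, and error is measured in total variation. For a decomposable model with $r$ generators, the maximum bias of the maximum likelihood estimator (MLE) under a fraction $\gamma$ of gross errors is exactly $1-(1-\gamma)^r$. For every other model it is one, however small $\gamma>0$ is. Our main result is that, unless NP = RP, this total breakdown is shared in the worst case by every procedure which runs in time polynomial in the size of the table. Indeed, for every non-decomposable model and all $\gamma,\eta>0$, it is NP-hard to distinguish a table which follows the model apart from a fraction $\gamma$ of gross errors from a table at distance at least $1-\eta$ from the whole model. The obstacle is purely computational and does not arise for truncation. The E-estimators of Ruckstuhl and Welsh have bias at most $2\gamma$ under the kind of contamination for which they are tuned, and the one for truncation can be approximated in polynomial time.

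*Key words and phrases.* Breakdown, contingency table, decomposable model, E-estimation, gross errors, maximum bias, NP-hardness, truncation.

## 1. Introduction.

Let $Y_1,\dots,Y_n$ be independent observations with common probability function $f$ on the cells $\mathcal X=\prod_{v\in V}\mathcal X_v$ of a contingency table. Write $K=|\mathcal X|$ and let $f_n$ be the table of relative frequencies. A *generating class* $\mathcal C$ is a family of subsets of $V$ which covers $V$ and in which no set contains another. If $\mathcal L$ is the space of functions $u(x)=\sum_{C\in\mathcal C}u_C(x_C)$, the corresponding hierarchical log-linear model is

$$\mathcal M=\Big\{e^u:\ u\in\mathcal L,\ \sum_x e^{u(x)}=1\Big\},$$

and $\overline{\mathcal M}$ denotes its closure. We wish to recover $p_*\in\overline{\mathcal M}$ when

$$f=(1-\gamma)p_*+\gamma q\qquad\text{(gross errors)}\tag{1.1}$$

or

$$p_*=(1-\gamma)f+\gamma q\qquad\text{(truncation)},\tag{1.2}$$

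where $0\le\gamma<1$ and $q$ is an unknown probability function. A *fit* is an estimator $\hat p$ with values in $\overline{\mathcal M}$. Its error is $\mathrm{TV}(\hat p,p_*)=1-\sum_x\min\{\hat p(x),p_*(x)\}$, and its *bias* is its error when it is computed from $f$ itself.

Ruckstuhl and Welsh [22] examined gross errors and truncation in the binomial model. They observed that a bounded sample space already makes the MLE fairly robust. They improved on it by Huberizing the relative entropy, and found that the resulting E-estimators need incompatible tunings for the two kinds of contamination. Their stated purpose was to prepare for problems with covariates and unequal numbers of trials. When the covariates are factors, such problems lead to log-linear models. For example, the logit model with two additive factors is the model of no three-way interaction, $\mathcal C=\{12,13,23\}$. Welz [25] has since extended E-estimation to general categorical models. Robust methods for tables have nevertheless been slow to develop, and Stigler [23] named contingency tables as the one problem which robustness may have failed to reach.

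We ask when a table can be fitted with a bias which stays small as the numbers of levels grow, at a cost polynomial in $K$. The answer depends only on whether $\mathcal C$ is decomposable. The following table gives the maximum bias over all numbers of levels, for $\gamma>0$ and ignoring numerical tolerances.

| Estimator | Contamination | Decomposable, $r$ generators | Not decomposable |
|---|---|---|---|
| MLE | gross errors | $1-(1-\gamma)^r$ | $1$ |
| E-estimator | gross errors | at most $2\gamma$ | at most $2\gamma$ |
| Best polynomial-time fit | gross errors | at most $r\gamma$ | $1$, unless NP = RP |
| Best polynomial-time fit | truncation | at most $2\gamma$ | at most $2\gamma$ |

We treat the MLE in Section 2 and E-estimators in Section 3, and compare our results with earlier work in Section 4. Section 5 contains the main result, Theorem 3, which gives the last entry in the third row. The proofs are collected in the Appendix.

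## 2. Maximum likelihood under contamination.

Write $f_C$ for the margin of $f$ on $C$ and $K_C$ for its number of cells. A nonnegative table *factorizes* if it equals $\prod_{C\in\mathcal C}\phi_C(x_C)$ with all $\phi_C\ge0$. A probability table which factorizes belongs to $\overline{\mathcal M}$, as we see by replacing the zeros of the $\phi_C$ by small numbers.

For every probability table $f$, exactly one member of $\overline{\mathcal M}$ has the margins $f_C$, $C\in\mathcal C$. This is the extended MLE $\hat p_{\rm ML}(f)$ ([17], Chapter 4).

The class $\mathcal C$ is *decomposable* if it can be ordered as $C_1,\dots,C_r$ so that, for $j\geq 2$, the set $S_j=C_j\cap(C_1\cup\dots\cup C_{j-1})$ lies in a single earlier generator. In that case, with $S_1=\emptyset$ and $0/0=0$,

$$\hat p_{\rm ML}(f)(x)=\prod_{j=1}^r\frac{f_{C_j}(x_{C_j})}{f_{S_j}(x_{S_j})}.\tag{2.1}$$

There are two basic non-decomposable classes on $\{1,\dots,d\}$:

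- the cycle $\mathcal R_d=\{\{1,2\},\{2,3\},\dots,\{d,1\}\}$, for $d\ge4$;
- the class $\mathcal S_d$ of all subsets of size $d-1$, for $d\ge3$.

If $\mathcal C$ is not decomposable, there is a set $W\subseteq V$ such that the maximal sets among the $C\cap W$ form a copy of some $\mathcal R_d$ or $\mathcal S_d$ ([3], Theorem 3.4, and [2], Lemma 3). We can hold each factor outside $W$ at a single level, so our counterexamples need only be constructed for these two families.

Let $B(\gamma)$ be the supremum of $\mathrm{TV}(\hat p_{\rm ML}(f),p_*)$ under (1.1), taken over all numbers of levels, all $p_*\in\overline{\mathcal M}$ and all $q$.

**THEOREM 1.** (a) *If $\mathcal C$ is decomposable with $r$ generators, then $B(\gamma)=1-(1-\gamma)^r$. Moreover, whenever $p_*\in\overline{\mathcal M}$ and $\mathrm{TV}(f,p_*)\le\gamma$,*

$$\mathrm E\,\mathrm{TV}(\hat p_{\rm ML}(f_n),p_*)\le2r\gamma+\sum_{C\in\mathcal C}(K_C/n)^{1/2}.$$

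(b) *If $\mathcal C$ is not decomposable, then $B(\gamma)=1$ for every $\gamma>0$. More precisely, for all positive integers $N$ and $t$, there is a table with at most $(3N+3)^t$ levels per factor on which contamination of size at most $t2^{-N}$ gives the MLE a bias of at least $1-2^{-t}$. For $t=1$ the contamination is confined to one cell.*

Thus the robustness of the binomial MLE carries over to decomposable models, where the MLE handles both kinds of contamination at once. In all other models, a bounded sample space gives almost no protection: an exponentially small excess in one cell can displace half of the fitted mass.

## 3. E-estimators for tables.

The E-estimators of [22] minimize $\sum_x\rho\{f_n(x)/p(x)\}p(x)$, where $\rho(t)=t\log t$ on $[c_1,c_2]$ and $\rho$ is continued by its tangents outside this interval. The tuning $(c_1,c_2)=(0,1)$ is directed at gross errors and $(1,\infty)$ at truncation. Put $D(a,b)=a\log(a/b)-a+b$. Since $f_n$ and $p$ both sum to one, the two criteria are

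$$H_G(p,f_n)=\sum_{x:\,f_n(x)<p(x)}D\{f_n(x),p(x)\},\qquad H_T(p,f_n)=\sum_{x:\,f_n(x)>p(x)}D\{f_n(x),p(x)\}.$$

Neither involves $\gamma$.

**THEOREM 2.** *Let $\mathcal C$ be arbitrary. Take $H=H_G$ under (1.1) and $H=H_T$ under (1.2). If $\hat p$ minimizes $H(\cdot,f_n)$ over $\overline{\mathcal M}$ to within $\epsilon\geq0$, then*

$$\mathrm E\,\mathrm{TV}(\hat p,p_*)\le2\gamma+2(K/n)^{1/2}+(2\epsilon)^{1/2}.$$

*An exact minimizer of $H(\cdot,f)$ has bias at most $2\gamma$. For $H_T$ and $\epsilon>0$, such a $\hat p$ can be computed in time polynomial in $K$, $\log n$ and $1/\epsilon$.*

Every model therefore has a robust fit, and a sample size proportional to $K$ is enough to obtain it. The two criteria look symmetric, but the terms of $H_T$ are convex in $\log p$ and those of $H_G$ are not. We show in Section 5 that no change of criterion removes this difficulty.

## 4. Relationship to other work.

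**4.1. *Robust estimation for tables.*** Minimum disparity estimation is developed by Lindsay [18] and, for structured categorical models, by Welz [25], who also gives envelopes for maximum bias curves. Hubert [15] studies the breakdown of the $L_1$ estimator in two-way tables. Rudas, Clogg and Lindsay [21] propose the smallest $\gamma$ for which (1.1) holds as an index of fit. The factor two in Theorem 2 comes from the minimum distance argument of Donoho and Liu [10].

**4.2. *Stability of maximum likelihood.*** Croux, Flandre and Haesbroeck [7] show that the logistic MLE breaks down under outliers in unbounded covariates. In Theorem 1(b) all covariates are indicators. Straszak and Vishnoi [24] prove that the fitted distribution is polynomially stable when the facets of the marginal polytope have small integer coefficients. Theorem 1(b) shows that some such condition is needed even for three-way tables. Its encoding of linear equations in a table is in the spirit of De Loera and Onn [8].

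**4.3. *Computational complexity.*** Many particular high breakdown estimators are hard to compute [4], and robust subspace recovery is hard under the small set expansion hypothesis [13]. By contrast, several high-dimensional models can be fitted robustly in polynomial time [9]. Fitting graphical models is hard even without contamination when the number of factors grows and the table is too large to write down [5]. In our setting the number of factors is fixed and the whole table is available.

The closest dichotomy is that of Atserias and Kolaitis [2], who build on Irving and Jerrum [16]. They show that deciding whether an *integer* table with given margins exists is NP-complete for each fixed non-decomposable class, and we follow them in reducing to $\mathcal R_d$ and $\mathcal S_d$. Their problem is an exact one, and it becomes a linear program when integrality is dropped. Ours concerns real tables and allows an almost maximal error.

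Lemma 1 below is a variant of Håstad's theorem on linear equations [14], in the integer form due to Guruswami and Raghavendra [11] and O'Donnell, Wu and Zhou [19]. Its proof follows the method of [19]. The main new step is Lemma 2. There, the use of independent copies of an instance is related to the direct sums of Chan [6]. The division of a projective plane into three classes is an elementary case of the colourings studied by Hales and Straus [12].

## 5. Limits on computable estimators.

We construct hard tables in Subsection 5.1 and draw the statistical conclusions in Subsection 5.2. To say that two cases are NP-hard to distinguish means that a deterministic polynomial-time map sends satisfiable Boolean formulae to the first case and unsatisfiable ones to the second.

**5.1. *Hidden additive structure.*** We begin with additive functions of three factors.

**LEMMA 1.** *Fix $\epsilon>0$. Given finite sets $Z_1,Z_2,Z_3$ and rational probability functions $\mu_0,\mu_1$ on $Z=Z_1\times Z_2\times Z_3$, it is NP-hard to distinguish the following cases.*

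(i) *There are integer-valued functions $\theta_j$ on $Z_j$ such that*
$$\mu_\xi\{z:\theta_1(z_1)+\theta_2(z_2)+\theta_3(z_3)=\xi\}\ge1-\epsilon\qquad\text{for }\xi=0,1.$$

(ii) *For all complex functions $A_j$ on $Z_j$ with $|A_j|\le1$,*
$$\Big|\sum_z\{\mu_0(z)-\mu_1(z)\}A_1(z_1)A_2(z_2)A_3(z_3)\Big|\le\epsilon.$$

A *marked table of density $\delta$* is a pair $(g,\xi)$, where $g$ is a rational probability table which factorizes and $\xi:\mathcal X\to\{0,1\}$ satisfies $g\{\xi=0\}=\delta$. Put

$$w(\xi)=\delta^{-1}I(\xi=0)-1,$$

so that $g\{1+w(\xi)\}$ is the conditional distribution given $\xi=0$. We call the marked table

- *$\epsilon$-structured* if there are $G\subseteq\mathcal X$ and $u\in\mathcal L$ such that $g(G)\ge1-\epsilon$, $gI_G$ factorizes and $u=\xi$ on $G$;
- *$\epsilon$-unstructured* if $|\mathrm E_g\{w(\xi)\prod_{C\in\mathcal C}a_C(x_C)\}|\le\epsilon$ for all complex functions $a_C$ with $|a_C|\le1$.

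In the first case the model can separate the cells with $\xi=0$ from the others, after discarding a little mass. In the second case it can hardly detect them.

**LEMMA 2.** *Fix a non-decomposable $\mathcal C$, a rational $\delta\in(0,1)$ and $\epsilon>0$. It is NP-hard to distinguish $\epsilon$-structured from $\epsilon$-unstructured marked tables of density $\delta$.*

**5.2. *Breakdown.*** Conditioning on $\xi=0$ now produces the tables we need.

**THEOREM 3.** *Fix a non-decomposable $\mathcal C$ and $\gamma,\eta\in(0,1)$. Given all $K$ entries of a strictly positive rational probability table $f$, it is NP-hard to distinguish the following cases.*

(i) *$f=(1-\gamma)p_*+\gamma q$ for some $p_*\in\mathcal M$ and some probability table $q$.*

(ii) *$\mathrm{TV}(f,p)\ge1-\eta$ for every $p\in\overline{\mathcal M}$.*

A *polynomial-time fit* is a possibly randomized algorithm which is told the numbers of levels, may draw independent observations from $f$, and returns a member $\hat p$ of $\overline{\mathcal M}$ in time polynomial in $K$. The output may take any form, such as a list of parameters, from which the table $\hat p$ can be computed to any fixed accuracy in total variation in polynomial time.

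**COROLLARY 1.** *Let $\mathcal C$ be non-decomposable and suppose that $\mathrm{NP}\ne\mathrm{RP}$. For every polynomial-time fit $\hat p$ and all $\gamma,\eta\in(0,1)$, there are numbers of levels, a $p_*\in\mathcal M$ and an $f$ satisfying (1.1) for which*

$$\Pr\{\mathrm{TV}(\hat p,p_*)>1-\eta\}>1-\eta.$$

Several comments on the scope of these results follow.

**REMARK 1.** The fit may be tuned to the true $\gamma$. The proof also applies if the algorithm is given $f$ exactly and is allowed time polynomial in the length of this input. It does matter that $\hat p$ lies in the model: the raw table $f_n$ has bias at most $\gamma$, but it supplies no parameter estimates.

**REMARK 2.** Theorem 3 also concerns goodness of fit. The index of Rudas, Clogg and Lindsay [21] is at most $\gamma$ in case (i) and at least $1-\eta$ in case (ii). It is therefore NP-hard to approximate this index to any fixed additive error below $1/2$, the error achieved by always answering $1/2$. The same holds for the total variation distance from $f$ to the model.

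**REMARK 3.** The conflict between the two tunings in [22] reflects a real difference between the two kinds of contamination. In every non-decomposable model, one of them can be handled by convex programming, while the other is NP-hard. A neighbourhood which allows both contains (1.1) and is hard as well.

**REMARK 4.** Lemma 1 has a direct consequence for binomial responses. Consider groups with covariates $z$, numbers of trials proportional to $\mu_\xi(z)$, and observed proportions $1/2$ for $\xi=0$ and $1$ for $\xi=1$. We fit probabilities $\pi(z)$ whose logit is additive in the three factors, and measure the mean absolute error, weighted by the numbers of trials.

In case (i), a large multiple of $\theta_1+\theta_2+\theta_3$ gives error at most $2\epsilon$. In case (ii), let $e_\xi$ be the error under $\mu_\xi$. By Pólya's criterion, $\psi(t)=2/(1+e^{|t|})$ is a characteristic function. Hence the means of $\psi(\operatorname{logit}\pi)=2\min(\pi,1-\pi)$ under $\mu_0$ and $\mu_1$ differ by at most $\epsilon$. This gives $1-2e_0\le2e_1+\epsilon$, so the error $(e_0+e_1)/2$ is at least $(1-\epsilon)/4$. Even when an almost perfect fit exists, it is thus NP-hard to improve by a fixed amount on the constant fit $\pi=3/4$.

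## 6. Discussion.

Decomposability is usually valued because it gives the MLE in closed form. Unless NP = RP, it is also exactly the condition under which gross errors can be resisted in polynomial time, uniformly in the numbers of levels. There is no intermediate case: either the MLE has bias at most $r\gamma$, or every polynomial-time fit can be made almost singular to the truth. This may help to explain the exception noted by Stigler.

The negative result concerns the worst case, and the tables in the proof are large and have many very small cells. It does not say that local minimization of $H_G$ will fail on a given data set. It does say that a guarantee for a non-decomposable model must restrict the table, the parameters or the contamination.

For $\mathcal C=\{12,13,23\}$, the number of levels of the first factor in our construction depends only on $\gamma$ and $\eta$, but it exceeds two. We have not settled the complexity of $2\times J\times J'$ tables, which correspond to the binomial logit model with two factors.

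## APPENDIX

### A. Proof of Theorem 1.

(a) On the support of $p_*$, put $R_A=f_A/p_{*A}$ for $A\subseteq V$. Under (1.1) we have $R_A\ge1-\gamma$ and $\mathrm E_{p_*}R_A\le1$. Since $p_*=\hat p_{\rm ML}(p_*)$, formula (2.1) gives

$$\min\Big\{1,\frac{\hat p_{\rm ML}(f)}{p_*}\Big\}=\min\Big\{1,\prod_j\frac{R_{C_j}}{R_{S_j}}\Big\}\ge\prod_j\frac{1-\gamma}{R_{S_j}}.$$

By Jensen's inequality, $\mathrm E_{p_*}\prod_jR_{S_j}^{-1}\ge\exp(-\sum_j\mathrm E_{p_*}\log R_{S_j})\ge1$. Hence $B(\gamma)\le1-(1-\gamma)^r$.

For equality, introduce a bit $b_{C,v}$ for each $C\in\mathcal C$ and $v\in C$, and let $x_v=(b_{C,v})_{C\ni v}$. Let $P_C^0$ and $P_C^1$ be the uniform distributions on the blocks $(b_{C,v})_{v\in C}$ of even and odd parity. Set

$$p_*=\bigotimes_CP_C^0,\qquad q=\bigotimes_CP_C^1,\qquad\tilde p=\bigotimes_C\{(1-\gamma)P_C^0+\gamma P_C^1\}.$$

All three factorize. The vector $x_C$ contains the whole of block $C$ and only proper parts of the other blocks, and these parts are uniform under either parity. Thus $\tilde p_C=f_C$ for every $C$, so $\tilde p$ is the MLE. Its distance from $p_*$ is $1-(1-\gamma)^r$.

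For the risk bound, regard (2.1) as a product of conditional distributions, defined arbitrarily on null conditioning events. Replace those of $f_n$ by those of $p_*$ in the order $j=1,\dots,r$. Step $j$ changes the joint distribution in total variation by at most

$$\mathrm{TV}(f_{n,C_j},p_{*C_j})+\mathrm{TV}(f_{n,S_j},p_{*S_j})\le2\,\mathrm{TV}(f_{n,C_j},p_{*C_j}).$$

The bound follows because $\mathrm E\,\mathrm{TV}(f_{n,C},f_C)\le\frac12(K_C/n)^{1/2}$.

(b) We construct a signed table $h$ with $\sum|h|=1$ and three properties:

1. The tables which vanish off the support of $h$ and have all $\mathcal C$-margins zero are exactly the multiples of $h$.
2. $|h|$ factorizes.
3. $0<h(x_0)\le2^{-N-1}$ for some cell $x_0$.

First let $\mathcal C=\mathcal S_3$. Take symbols $a_1,\dots,a_{N+1}$, $b_0,\dots,b_N$ and $c_0,\dots,c_N$, of types 1, 2 and 3 respectively. Consider the following triples $e$, with coefficients $\lambda_e$:

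$$\begin{aligned}
&(a_{i+1},b_i,c_i),&&\lambda_e=2^{-i},&&0\le i\le N;\\
&(a_i,b_i,c_0)\text{ and }(a_i,b_0,c_i),&&\lambda_e=-2^{-i},&&1\le i\le N;\\
&(a_{N+1},b_0,c_0),&&\lambda_e=-2^{-N}.
\end{aligned}$$

Then $\sum_{e\ni y}\lambda_e=0$ for every symbol $y$. These equations determine $\lambda$ up to a scalar. Indeed, starting from the coefficient of $(a_1,b_0,c_0)$, we can solve in turn the equations for $a_i,b_i,c_i$, $i=1,\dots,N$, and then that for $a_{N+1}$.

Let the levels of the three factors be the integers modulo 3, the symbols and the triples. For $e=(y_1,y_2,y_3)$ and $j=1,2,3$, put

$$h(j,y_j,e)=\lambda_e,\qquad h(j+1,y_j,e)=-\lambda_e.$$

Set $h=0$ elsewhere and normalize. A table on this support has zero $13$- and $23$-margins exactly when it has the displayed form for some coefficients. Its $12$-margin then vanishes exactly when these coefficients solve the equations above. This proves property 1. Next, $|h|(i,y,e)$ is proportional to $|\lambda_e|I(y\in e)$ times the indicator that $i-\operatorname{type}(y)\in\{0,1\}$, which is property 2. The last triple gives property 3.

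For $\mathcal R_d$, place this table on the cells with $x_3=\dots=x_d$. For $\mathcal S_d$, let $x_4,\dots,x_d$ be binary and multiply $h$ by $\prod_{i\ge4}\{(-1)^{x_i}/2\}$. Any table whose sums over each of $x_4,\dots,x_d$ vanish is a three-way table times this product. The three properties are therefore preserved in both cases.

Now let $g=|h|$ and $f=g+h$. These have the same margins, so $\hat p_{\rm ML}(f)=g$. By property 1, the restrictions of members of $\mathcal L$ to the support of $h$ are exactly the functions orthogonal to $h$. Hence some $u\in\mathcal L$ equals $1$ where $h<0$, equals $1/\{2h(x_0)\}$ at $x_0$, and equals $0$ at the other cells where $h>0$.

Normalizing $ge^{-su}$ and letting $s\to\infty$ shows that $p_*=f(\cdot\mid x\ne x_0)$ lies in $\overline{\mathcal M}$. So $f$ is $p_*$ contaminated by mass $2h(x_0)\le2^{-N}$ at $x_0$, while $g$ gives mass at most $1/2$ to the support of $p_*$.

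Finally, take $t$ independent copies, with levels $\mathcal X_v^t$. Then $f^{\otimes t}\ge(1-t2^{-N})p_*^{\otimes t}$. The MLE is $g^{\otimes t}$, which gives mass at most $2^{-t}$ to the support of $p_*^{\otimes t}$. □

### B. Proof of Theorem 2.

Let $\varphi_G(s)=(1-s)\log(1-s)+s$ and $\varphi_T(s)=-\log(1-s)-s$. Both are increasing on $[0,1)$, with second derivative at least one. We have

$$H_G(p,f_n)=\sum_xp\,\varphi_G\{(1-f_n/p)_+\},\qquad H_T(p,f_n)=\sum_xf_n\,\varphi_T\{(1-p/f_n)_+\}.$$

In either case, Jensen's inequality gives $H(p,f_n)\ge\varphi\{\mathrm{TV}(p,f_n)\}$.

A cell contributes $\min_{a\le f_n}D(a,p_*)$ to $H_G(p_*,f_n)$ and $\min_{b\le p_*}D(f_n,b)$ to $H_T(p_*,f_n)$. Cells with $f=0$ contribute nothing to the relevant criterion. In the other cells, choose $a=(1-\gamma)p_*f_n/f$ under (1.1) and $b=(1-\gamma)f$ under (1.2). Put $\Delta=\mathrm E\{f_n\log(f_n/f)\}$, so that $0\le\Delta\le\mathrm{Var}(f_n)/f\le1/n$. Then

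$$\mathrm E D(a,p_*)=p_*\varphi_G(\gamma)+\frac{(1-\gamma)p_*}{f}\Delta,\qquad\mathrm ED(f_n,b)=f\varphi_T(\gamma)+\Delta.$$

Summing over cells gives $\mathrm EH(p_*,f_n)\le\varphi(\gamma)+K/n$. Therefore

$$\varphi\{\mathrm E\,\mathrm{TV}(\hat p,f_n)\}\le\varphi(\gamma)+K/n+\epsilon.$$

Since $\varphi(\gamma+s)\ge\varphi(\gamma)+s^2/2$ for $s\geq0$, we obtain $\mathrm E\,\mathrm{TV}(\hat p,f_n)\le\gamma+(2K/n)^{1/2}+(2\epsilon)^{1/2}$. Adding $\mathrm E\,\mathrm{TV}(f_n,p_*)\le\gamma+\frac12(K/n)^{1/2}$ proves the risk bound. With $f$ in place of $f_n$, the terms in $n$ disappear.

It remains to treat computation. A cell with $f_n(x)=a>0$ and $p(x)=e^t$ contributes

$$F_x(t)=a\max_{0\le s\le1}\{(s-1)(t-\log a)-s\log s+s-1\}$$

to $H_T$. This function is convex and nonincreasing, with slope at least $-a$. Put $F_x=0$ for empty cells. Also $e^t=\max_{0\le s\le1}(st-s\log s+s)$ for $t\le0$.

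In both maxima, rounding the optimal $s$ down to a multiple of $1/N$ loses at most $1/N$. Take $N=\lceil4K/\epsilon\rceil$, restrict $s$ to these multiples, and round the intercepts down to multiples of $1/N$. This gives rational piecewise linear convex minorants $\tilde F_x$ and $\widetilde{\exp}$, each with error at most $\epsilon/(2K)$.

Minimizing $\sum_x\tilde F_x\{u(x)\}$ over $u\in\mathcal L$, subject to $u\le0$ and $\sum_x\widetilde{\exp}\,u(x)\le1$, is a linear program of polynomial size. Its value is at most $\inf_{\mathcal M}H_T=\inf_{\overline{\mathcal M}}H_T$. A solution therefore satisfies $\sum F_x\{u(x)\}\le\inf H_T+\epsilon/2$ and $\sum e^u\le1+\epsilon/2$. Normalizing $e^u$ lowers $u$ by at most $\epsilon/2$, and so raises the criterion by at most $\epsilon/2$. □

### C. Proof of Lemma 1.

We use the hardness of Label Cover, which follows from the PCP theorem [1] and parallel repetition [20]. An instance is a bipartite graph in which every edge $e=(u,v)$ carries a map $\kappa_e:\{1,\dots,L\}\to\{1,\dots,R\}$. A labelling assigns $i(u)\le L$ to each left vertex and $j(v)\le R$ to each right vertex. It satisfies $e$ if $\kappa_e(i(u))=j(v)$. For every $\sigma>0$ there are constants $L,R$ for which it is NP-hard to distinguish instances where some labelling satisfies every edge from instances where no labelling satisfies more than a fraction $\sigma$.

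We may take $\epsilon<1$ rational. Put $\nu=\epsilon/2$. Choose an integer $k$, then an integer $t$, then $\sigma>0$, so that

$$2(1-\nu)^k+2k/t+2k^{3/2}\sigma^{1/2}\le\epsilon.\tag{C.1}$$

Fix an integer $M\ge2t/\epsilon$.

To sample from $\mu_\xi$, draw independently a uniform edge $e=(u,v)$, a uniform $x\in\mathbb Z_M^L$ and a uniform $y\in\{0,\dots,t-1\}^R$. Independently for each $i$, let

$$x_i'=x_i+y_{\kappa_e(i)}+\xi\pmod M$$

with probability $1-\nu$, and let $x'_i$ be uniform on $\mathbb Z_M$ otherwise. Output $z_1=(u,x)$, $z_2=(u,x')$ and $z_3=(v,y)$. Both distributions can be written down in polynomial time.

Suppose that some labelling satisfies every edge. Represent $\mathbb Z_M$ by $\{0,\dots,M-1\}$ and put $\theta_1=-x_{i(u)}$, $\theta_2=x'_{i(u)}$ and $\theta_3=-y_{j(v)}$. Their sum is $\xi$ unless $x'_{i(u)}$ was resampled or $x_{i(u)}\ge M-t$. This has probability at most $\nu+t/M\le\epsilon$, so (i) holds.

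Suppose instead that no labelling satisfies more than a fraction $\sigma$, and let $A_1,A_2,A_3$ be as in (ii). Write $\chi(s)=\exp(2\pi\mathrm is/M)$. Let $\hat A_{1,u}$ and $\hat A_{2,u}$ be the Fourier coefficients of $A_1(u,\cdot)$ and $A_2(u,\cdot)$ with respect to the characters $\chi(\omega\cdot x)$. Let $|\omega|$ be the number of nonzero coordinates of $\omega\in\mathbb Z_M^L$. Given $e$, put

$$\tau_j=\sum_{i:\kappa_e(i)=j}\omega_i,\qquad\beta_v(\tau)=\mathrm E_y\{A_3(v,y)\chi(\tau\cdot y)\}.$$

The conditional mean of $A_1A_2A_3$ under $\mu_\xi$, given $e$, is

$$\sum_\omega\hat A_{1,u}(-\omega)\hat A_{2,u}(\omega)(1-\nu)^{|\omega|}\chi\Big(\xi\sum_j\tau_j\Big)\beta_v(\tau).$$

Put $c_u(\omega)=|\hat A_{1,u}(-\omega)\hat A_{2,u}(\omega)|$. By Parseval's identity and the Cauchy–Schwarz inequality, $\sum_\omega c_u(\omega)\le1$. The quantity in (ii) is thus at most

$$2(1-\nu)^k+\mathrm E_e\sum_{|\omega|\le k}c_u(\omega)\Big|1-\chi\Big(\sum_j\tau_j\Big)\Big|\,|\beta_v(\tau)|.\tag{C.2}$$

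Let $A_3(v,\cdot)=\sum_{S\subseteq\{1,\dots,R\}}B_{v,S}$ be the Hoeffding decomposition under the uniform law of $y$. Define

$$I_v(j)=\sum_{S\ni j,\ |S|\le k}\|B_{v,S}\|_2^2,\qquad J_u(i)=\sum_{\omega:\ \omega_i\ne0,\ |\omega|\le k}c_u(\omega).$$

Then $\sum_jI_v(j)\le k$ and $\sum_iJ_u(i)\le k$.

If $|\omega|\le k$, the support $T$ of $\tau$ has at most $k$ elements. For $j\in T$, let $m_j=\mathrm E\chi(\tau_jy_j)$. Summing a geometric series gives $|1-\chi(\tau_j)|\,|m_j|\le2/t$. The function

$$\{\chi(\tau_jy_j)-m_j\}\prod_{j'\in T\setminus\{j\}}\chi(\tau_{j'}y_{j'})$$

has norm at most one, and its Hoeffding components all have $j\in S\subseteq T$. Hence $|\beta_v(\tau)|\le I_v(j)^{1/2}+|m_j|$. Since $|1-\chi(\sum_j\tau_j)|\le\sum_{j\in T}|1-\chi(\tau_j)|$, we obtain

$$\Big|1-\chi\Big(\sum_j\tau_j\Big)\Big|\,|\beta_v(\tau)|\le\frac{2k}t+2\sum_{i:\omega_i\ne0}I_v(\kappa_e(i))^{1/2}.$$

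The second term of (C.2) is therefore at most

$$\frac{2k}t+2\,\mathrm E_e\sum_iJ_u(i)I_v(\kappa_e(i))^{1/2}\le\frac{2k}t+2k^{1/2}\Big\{\mathrm E_e\sum_iJ_u(i)I_v(\kappa_e(i))\Big\}^{1/2}.$$

Label the vertices independently, giving $u$ the label $i$ with probability at least $J_u(i)/k$ and $v$ the label $j$ with probability at least $I_v(j)/k$. The expected fraction of satisfied edges is at most $\sigma$, so the expression in braces is at most $k^2\sigma$. Now (C.1) gives (ii). □

### D. Proof of Lemma 2.

By Section 2, it suffices to treat $\mathcal S_d$ and $\mathcal R_d$. Steps 1–3 deal with $\mathcal S_3$.

*Step 1: construction.* Choose a prime $s$ and a projective plane of order $s$. It has $N=s^2+s+1$ points and $N$ lines. Let $\mathcal F$ be the set of its $N(s+1)$ *flags*, that is, pairs $(P,\ell)$ with the point $P$ on the line $\ell$. Take $s$ large and then $\epsilon_0>0$ small, so that

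$$|\mathcal F|\epsilon_0\le\epsilon,\qquad\delta^{-1}\{\epsilon_0+7/(s+1)\}^{1/6}\le\epsilon.\tag{D.1}$$

Start from an instance of Lemma 1 with parameter $\epsilon_0$.

For a flag $c=(P_c,\ell_c)$ and a line $\ell$, define

$$j(c,\ell)=\begin{cases}1,&\text{if }\ell=\ell_c,\\2,&\text{if }\ell\ne\ell_c\text{ and }P_c\in\ell,\\3,&\text{if }P_c\notin\ell.\end{cases}$$

A *layer* is an array $e=(z^c,\xi^c)_{c\in\mathcal F}\in(Z\times\{0,1\})^{\mathcal F}$. Let $Q$ be the distribution under which the pairs $(z^c,\xi^c)$ are independent, $\xi^c=0$ with probability $\delta$, and $z^c$ has conditional law $\mu_{\xi^c}$. The *view* of $e$ from $\ell$ is

$$\mathrm v_\ell(e)=\big(\ell,\ (z^c_{j(c,\ell)})_{c\in\mathcal F}\big).$$

Each line thus sees exactly one coordinate of each triple.

The levels of the three factors are the points, the possible views and the layers. Let $g$ be the law of $(P,\mathrm v_\ell(e),e)$, where $(P,\ell)$ is a uniform flag and $e\sim Q$ is independent of it. Mark this cell with $\xi=\xi^{(P,\ell)}$, and mark the cells outside the support of $g$ with $1$. The density is $\delta$. If $\ell$ is the line recorded in a view $\mathrm v$, then

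$$g(P,\mathrm v,e)=\frac{I(P\in\ell)}{|\mathcal F|}\cdot I\{\mathrm v=\mathrm v_\ell(e)\}Q(e),$$

so $g$ factorizes. As $|\mathcal F|$ is a constant, the construction takes polynomial time.

*Step 2: case* (i) *gives a structured table.* Let $G$ consist of the cells in the support of $g$ whose layer satisfies $\sum_j\theta_j(z_j^c)=\xi^c$ for every $c$. Then $gI_G$ factorizes, and $g(G)\ge1-|\mathcal F|\epsilon_0\ge1-\epsilon$.

Fix $c$. As functions of a flag $(P,\ell)$, put

$$\alpha=I(P=P_c),\qquad\beta=I(P\in\ell_c\setminus\{P_c\}),\qquad t_j=I\{j(c,\ell)=j\}.$$

Lines through $P_c$ have type 1 or 2. Lines through any other point of $\ell_c$ have type 1 or 3. Hence

$$I\{(P,\ell)=c\}=\alpha t_1=\alpha-\alpha t_2=t_1-\beta+\beta t_3.$$

Multiply these three expressions by $\theta_1(z^c_1)$, $\theta_2(z^c_2)$ and $\theta_3(z^c_3)$ respectively, and add. On $G$ we get

$$\begin{aligned}\xi^cI\{(P,\ell)=c\}={}&\{\alpha t_1\theta_1(z_1^c)-\alpha t_2\theta_2(z_2^c)+\beta t_3\theta_3(z_3^c)\}\\&+\{\alpha\theta_2(z_2^c)-\beta\theta_3(z_3^c)\}+t_1\theta_3(z_3^c).\end{aligned}$$

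The first bracket is a function of the point and the view, because $z_j^c$ is part of the view when $t_j=1$. The second bracket is a function of the point and the layer. The last term is a function of the view and the layer. Summing over $c$ shows that $\xi$ agrees on $G$ with a member of $\mathcal L$.

*Step 3: case* (ii) *gives an unstructured table.* Let $a_{12},a_{13},a_{23}$ be bounded by one. For each layer $e$, define the $N\times N$ matrix $X$ by

$$X_{P\ell}=w(\xi^{(P,\ell)})\,a_{12}(P,\mathrm v_\ell(e))\quad\text{if }P\in\ell,$$

and $X_{P\ell}=0$ otherwise. For fixed $e$, the functions $a_{13}$ and $a_{23}$ are vectors indexed by points and by lines, each of Euclidean norm at most $N^{1/2}$. With $\|X\|$ the operator norm, it follows that

$$|\mathrm E_g\{w(\xi)a_{12}a_{13}a_{23}\}|\le\frac{\mathrm E_Q\|X\|}{s+1}\le\frac{\{\mathrm E_Q\operatorname{tr}(XX^*)^3\}^{1/6}}{s+1}.\tag{D.2}$$

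The trace is the sum of the products

$$X_{P_1\ell_1}\overline X_{P_2\ell_1}X_{P_2\ell_2}\overline X_{P_3\ell_2}X_{P_3\ell_3}\overline X_{P_1\ell_3}\tag{D.3}$$

in which all six index pairs are flags. The incidence matrix of the plane, multiplied by its transpose, has eigenvalue $(s+1)^2$ once and eigenvalue $s$ with multiplicity $s^2+s$. The number of terms is therefore $(s+1)^6+s^4(s+1)$.

Of these, $N(s^2+s)s^2$ have non-collinear $P_1,P_2,P_3$, and this number lies between $s^6$ and $(s+1)^6$. At most $7(s+1)^5$ terms remain, and each has modulus at most $\delta^{-6}$.

In a non-collinear term the six flags are distinct. Take $c=(P_1,\ell_1)$ and condition on all $(z^{c'},\xi^{c'})$ with $c'\ne c$. Five of the factors $w$ become constants of modulus at most $\delta^{-1}$. Each factor $a_{12}$ depends on a single coordinate of $z^c$. So (D.3) is a constant of modulus at most $\delta^{-5}$ times $w(\xi^c)A_1(z_1^c)A_2(z_2^c)A_3(z_3^c)$, with $|A_j|\le1$. Now

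$$\mathrm E\{w(\xi^c)A_1A_2A_3\}=(1-\delta)\sum_z\{\mu_0(z)-\mu_1(z)\}A_1(z_1)A_2(z_2)A_3(z_3),$$

which has modulus at most $\epsilon_0$. Altogether,

$$\mathrm E_Q\operatorname{tr}(XX^*)^3\le\delta^{-6}\{\epsilon_0(s+1)^6+7(s+1)^5\}.$$

By (D.1) and (D.2), the table is $\epsilon$-unstructured.

*Step 4: cycles.* For $\mathcal R_d$, place the three-way marked table on the cells with $x_3=\dots=x_d$. The indicator of this set factorizes. On it, sums and products of functions of the generators of $\mathcal R_d$ are the same as sums and products of functions of the generators of $\mathcal S_3$. Both properties are preserved.

*Step 5: from $\mathcal S_d$ to $\mathcal S_{d+1}$.* Choose an integer $T$ and then $\epsilon_1>0$ so that

$$T\epsilon_1\le\epsilon,\qquad \delta^{-2}/T+\epsilon_1/\delta\le\epsilon^2.$$

Start from a marked table $(g,\xi)$ for $\mathcal S_d$ with parameter $\epsilon_1$. Give factor $i\le d$ the levels $\mathcal X_i^T$, and give factor $d+1$ the levels $1,\dots,T$. A new cell is then a list $(x^1,\dots,x^T,j)$ of $T$ old cells and an index. Put

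$$g'=T^{-1}\prod_{i=1}^Tg(x^i),\qquad\xi'=\xi(x^j).$$

This is a marked table of density $\delta$ and polynomial size. The new generators are $\{1,\dots,d\}$ and the sets $C\cup\{d+1\}$ with $C\in\mathcal S_d$.

If $(g,\xi)$ is $\epsilon_1$-structured with $G$ and $u$, then $(g',\xi')$ is $\epsilon$-structured with $G^T\times\{1,\dots,T\}$ and $u(x^j)$.

Suppose that $(g,\xi)$ is $\epsilon_1$-unstructured. A product over the new generators has the form $a(x^1,\dots,x^T)A_j$. Here $|a|\le 1$, and each $A_j$ is a product over $C\in\mathcal S_d$ of functions of $(x_C^1,\dots,x_C^T)$ bounded by one. Write $w_j=w\{\xi(x^j)\}$. By the Cauchy–Schwarz inequality,

$$|\mathrm E_{g'}\{w(\xi')aA_j\}|^2\le\mathrm E\Big|T^{-1}\sum_jw_jA_j\Big|^2=T^{-2}\sum_{j,j'}\mathrm E(w_jw_{j'}A_j\overline A_{j'}).$$

Each diagonal term is at most $\delta^{-2}$. If $j\ne j'$, condition on all the old cells except $x^j$. Then $w_{j'}$ is constant and $A_j\overline A_{j'}$ is a product of functions of the $x^j_C$ bounded by one. The term therefore has modulus at most $\epsilon_1/\delta$. Thus $(g',\xi')$ is $\epsilon$-unstructured, and induction on $d$ completes the proof. □

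### E. Proofs of Theorem 3 and Corollary 1.

Choose positive rationals $\delta\le\eta^2/8$ and $\epsilon\le\gamma\delta/2$. From a marked table supplied by Lemma 2, form

$$f_0=\delta^{-1}gI(\xi=0),\qquad f=(1-\epsilon)f_0+\epsilon/K.$$

Suppose that the marked table is $\epsilon$-structured. The tables $gI_Ge^{-su}$ factorize. Normalizing and letting $s\to\infty$ shows that $p_0=f_0(\cdot\mid G)$ lies in $\overline{\mathcal M}$. Since $f_0(G)\ge1-\epsilon/\delta$,

$$(1-\epsilon)f_0\ge(1-\epsilon)(1-\epsilon/\delta)p_0\ge(1-\gamma)p_0.$$

Choose $p_*\in\mathcal M$ with $p_*\le p_0+\epsilon/K$ in every cell. Then $f\ge(1-\gamma)p_*$, which is (i).

Suppose that the marked table is $\epsilon$-unstructured, and let $p\in\mathcal M$. On the support of $g$, put $U=\log(\delta p/g)$. Because $g$ factorizes, $U$ agrees there with a member of $\mathcal L$. Hence $|\mathrm E_g\{w(\xi)e^{\mathrm itU}\}|\le\epsilon$ for every real $t$. Averaging over a standard Cauchy variable $t$ gives $|\mathrm E_g\{w(\xi)e^{-|U|}\}|\le\epsilon$. Therefore

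$$\mathrm E_{f_0}e^{-|U|}\le\mathrm E_ge^{-|U|}+\epsilon\le\mathrm E_ge^U+\epsilon\le\delta+\epsilon.$$

On the support of $f_0$ we have $e^U=p/f_0$, so $\mathrm E_{f_0}e^U\le1$. By the Cauchy–Schwarz inequality,

$$\sum_x\min(f_0,p)=\mathrm E_{f_0}\big(e^{U/2}e^{-|U|/2}\big)\le(\delta+\epsilon)^{1/2}\le\eta/2.$$

Thus $\sum_x\min(f,p)\le\eta/2+\epsilon\le\eta$. By continuity this holds for all $p\in\overline{\mathcal M}$, which is (ii). This proves Theorem 3.

If Corollary 1 failed, there would be $\gamma$, $\eta$ and a polynomial-time fit such that $\sum\min(\hat p,p_*)\ge\eta$ with probability at least $\eta$ whenever (1.1) holds with $p_*\in\mathcal M$. Apply Theorem 3 with $\gamma$ and $\eta'=(1-\gamma)\eta/2$. Given $f$, run the fit on simulated observations. Polynomially many fair coin tosses simulate the whole sample to within $\eta/2$ in total variation.

In case (i), with probability at least $\eta/2$,

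$$\sum_x\min(\hat p,f)\ge(1-\gamma)\sum_x\min(\hat p,p_*)\ge2\eta'.$$

In case (ii), the left side never exceeds $\eta'$. Computing it to within $\eta'/3$, and repeating a constant number of times, decides satisfiability in randomized polynomial time with one-sided error. Hence NP = RP. □

## REFERENCES

[1] ARORA, S., LUND, C., MOTWANI, R., SUDAN, M. and SZEGEDY, M. (1998). Proof verification and the hardness of approximation problems. *J. ACM* **45** 501–555.

[2] ATSERIAS, A. and KOLAITIS, P. G. (2020). Structure and complexity of bag consistency. arXiv:2012.12126.

[3] BEERI, C., FAGIN, R., MAIER, D. and YANNAKAKIS, M. (1983). On the desirability of acyclic database schemes. *J. ACM* **30** 479–513.

[4] BERNHOLT, T. (2006). Robust estimators are hard to compute. Technical report, Univ. Dortmund.

[5] BRESLER, G., GAMARNIK, D. and SHAH, D. (2014). Hardness of parameter estimation in graphical models. arXiv:1409.3836.

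[6] CHAN, S. O. (2016). Approximation resistance from pairwise-independent subgroups. *J. ACM* **63** Article 27.

[7] CROUX, C., FLANDRE, C. and HAESBROECK, G. (2002). The breakdown behavior of the maximum likelihood estimator in the logistic regression model. *Statist. Probab. Lett.* **60** 377–386.

[8] DE LOERA, J. A. and ONN, S. (2006). All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* **17** 806–821.

[9] DIAKONIKOLAS, I. and KANE, D. M. (2023). *Algorithmic High-Dimensional Robust Statistics*. Cambridge Univ. Press.

[10] DONOHO, D. L. and LIU, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* **16** 552–586.

[11] GURUSWAMI, V. and RAGHAVENDRA, P. (2009). Hardness of solving sparse overdetermined linear systems: A 3-query PCP over integers. *ACM Trans. Comput. Theory* **1** Article 6.

[12] HALES, A. W. and STRAUS, E. G. (1982). Projective colorings. *Pacific J. Math.* **99** 31–43.

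[13] HARDT, M. and MOITRA, A. (2013). Algorithms and hardness for robust subspace recovery. In *Proc. 26th Conference on Learning Theory* 354–375.

[14] HÅSTAD, J. (2001). Some optimal inapproximability results. *J. ACM* **48** 798–859.

[15] HUBERT, M. (1997). The breakdown value of the $L_1$ estimator in contingency tables. *Statist. Probab. Lett.* **33** 419–425.

[16] IRVING, R. W. and JERRUM, M. R. (1994). Three-dimensional statistical data security problems. *SIAM J. Comput.* **23** 170–184.

[17] LAURITZEN, S. L. (1996). *Graphical Models*. Oxford Univ. Press.

[18] LINDSAY, B. G. (1994). Efficiency versus robustness: The case for minimum Hellinger distance and related methods. *Ann. Statist.* **22** 1081–1114.

[19] O'DONNELL, R., WU, Y. and ZHOU, Y. (2015). Hardness of Max-2Lin and Max-3Lin over integers, reals, and large cyclic groups. *ACM Trans. Comput. Theory* **7** Article 9.

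[20] RAZ, R. (1998). A parallel repetition theorem. *SIAM J. Comput.* **27** 763–803.

[21] RUDAS, T., CLOGG, C. C. and LINDSAY, B. G. (1994). A new index of fit based on mixture methods for the analysis of contingency tables. *J. Roy. Statist. Soc. Ser. B* **56** 623–639.

[22] RUCKSTUHL, A. F. and WELSH, A. H. (2001). Robust fitting of the binomial model. *Ann. Statist.* **29** 1117–1136.

[23] STIGLER, S. M. (2010). The changing history of robustness. *Amer. Statist.* **64** 277–281.

[24] STRASZAK, D. and VISHNOI, N. K. (2019). Maximum entropy distributions: Bit complexity and stability. arXiv:1711.02036.

[25] WELZ, M. (2026). Robust estimation and inference with categorical data. arXiv:2403.11954.
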